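\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Nearly Linear Lower Bounds for Exact Pairwise\\ Representations of Ray Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ray potential charges a cost that depends on the first occupied voxel along a viewing ray. To optimize it by graph cuts, Savinov et al.\ write it as the minimum of a pairwise energy over up to $2N$ binary auxiliary variables, where $N$ is the length of the ray. Since about $\log N$ bits identify the first occupied voxel, one might hope for a far smaller construction.

We show that in general there is none. If the cost changes $s\ge2$ times along the ray, every exact pairwise representation needs $\Omega(s/\log s)$ binary auxiliary variables. This holds for every cost sequence, for arbitrary real weights and dense graphs, and without any submodularity assumption. As $O(s\log(2N/s))$ variables suffice, the optimum is determined up to logarithmic factors for every 2-label ray potential. The best earlier lower bound known to us is logarithmic in $N$. For representations that, like the original one, have no edges between voxels, the worst-case optimum is exactly $N-1$, and a graph of linear size attains it.
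\end{abstract}

\section{Introduction}

This paper asks how small a pairwise model of visibility can be. In volumetric 3D reconstruction, a pixel carries information about the first occupied voxel on its ray and none about the voxels behind it. The resulting data term, the ray potential, couples all $N$ voxels of the ray. Savinov et al.~\cite{SLHP15} made it accessible to graph cuts under the QPBO relaxation~\cite{BH02}. They express it as the minimum of a pairwise energy with up to $2N$ binary auxiliary variables and $O(N)$ edges, before the usual doubling of the graph. This price is paid per ray, and one of their scenes has $150$ million rays. There are good reasons to hope for savings. The potential takes at most $N+1$ values, and the position that determines the value fits into $\lceil\log_2(N+1)\rceil$ bits. Moreover, the positive monomial is itself a ray potential, and its linear-size reduction~\cite{Ish11} was later replaced by one with logarithmically many variables~\cite{BCR20}. That saving comes from dense, non-submodular couplings between the original variables, so a convincing lower bound has to allow such couplings.

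We prove that for general ray potentials no exact pairwise construction saves more than a logarithmic factor. If the cost changes at $s\ge2$ positions of the ray, then $\Omega(s/\log s)$ binary auxiliary variables are necessary, and $O(s\log(2N/s))$ are sufficient when submodularity is not required. The costs need not be generic: the sequences $0,1,2,3,\dots$ and $0,1,0,1,\dots$ both require $\Omega(N/\log N)$ variables. The costs in~\cite{SLHP15} are weighted by the squared depth, so they typically change at every voxel. For strictly increasing costs and graphs with $O(N)$ edges between voxels, we remove the logarithm. If there are no such edges, we find the exact worst-case optimum $N-1$. Thus, within its own class, the construction of~\cite{SLHP15} can be halved and cannot be reduced further.

\subsection{Related Work}

Ray potentials have been optimized by message passing~\cite{LC10}, by graph cuts~\cite{SLHP15} and by a continuous method with a non-convex visibility constraint~\cite{SHLP16}. The reduction of a higher order energy to a pairwise one, also called quadratization, goes back to Rosenberg~\cite{Ros75}. The reductions of~\cite{FD05,Ish11} are standard in computer vision.

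Few lower bounds apply to unrestricted reductions. Anthony et al.\ show by counting dimensions that some functions of $N$ variables need $\Omega(2^{N/2})$ auxiliary variables~\cite{ABCG17}, and deduce that some symmetric functions need $\Omega(\sqrt N)$~\cite{ABCG16}. A direct count says nothing about ray potentials, which have only $N+1$ parameters. Boros, Crama and Rodr\'iguez-Heck~\cite{BCR20} prove that the positive monomial needs exactly $\lceil\log_2N\rceil-1$ auxiliary variables. This is the best earlier bound for a ray potential that we know of.

Recently, Friedl et al.~\cite{FGKN26} obtained linear lower bounds for quadratic penalties of explicit constraints, including a gate that compares two variable integers. They split the variables into two blocks and find a fooling set of pairs $(a,b)$ for which both $(a,b)$ and $(a,\overline b)$ are feasible. The bound is the logarithm of the size of this set. For a constraint that depends only on the first occupied voxel, such a set has at most $(N+1)^2$ elements, because the inputs with a given first occupied voxel form a subcube. Their method therefore gives at most a logarithmic bound here.

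Our proof uses the Borsuk--Ulam theorem~\cite{Mat03} and the Sauer--Shelah lemma~\cite{Sau72,She72}. It also borrows a lemma of Goemans on subset sums~\cite{Rad98}, a counting argument used for subset sums by Austrin et al.~\cite{AKKN16}, and the idea of Macbeath regions~\cite{Mac52}. The way Borsuk--Ulam is applied is in the spirit of B\'ar\'any's proof of Kneser's conjecture~\cite{Bar78}.

\section{Pairwise Representations of Ray Potentials}

We use the conventions of~\cite{SLHP15} for a single ray. The voxels $x_0,\dots,x_{N-1}$ are ordered by distance from the camera, with $x_i=0$ for an occupied voxel and $x_i=1$ for free space. For real costs $\phi(0),\dots,\phi(N)$, the ray potential is
\begin{equation}
\psi(x)=\phi(K(x)),\qquad
K(x)=\begin{cases}\min\{i : x_i=0\} & \text{if some } x_i=0,\\ N & \text{otherwise.}\end{cases}
\end{equation}
A \emph{change} is an index $i$ with $\phi(i)\ne\phi(i+1)$. A \emph{pairwise representation} with $m$ auxiliary variables is a real polynomial $g$ of degree at most two such that
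\begin{equation}\label{rep}
\psi(x)=\min_{z\in\{0,1\}^m} g(x,z)\qquad\text{for all } x\in\{0,1\}^N .
\end{equation}
We take $g$ to be multilinear, and call its monomials $x_ix_j$ \emph{direct terms}. The graph construction of~\cite{SLHP15} is a pairwise submodular energy in $(x,\overline x,z)$. Substituting $\overline x_i=1-x_i$ turns it into a pairwise representation without direct terms. All logarithms below are to base $2$.

\begin{theorem}\label{main}
Let $\psi$ be a ray potential of length $N$ with $s\ge1$ changes. The least number $m$ of auxiliary variables in a pairwise representation of $\psi$ satisfies
\begin{equation}
\frac{s}{15000\log(s+1)}-1\;<\;m\;\le\;3s+s\log\frac Ns .
\end{equation}
\end{theorem}

We have not optimized the constant, and the lower bound is of asymptotic interest only. The next result is meaningful at every length.

\begin{theorem}\label{sparse}
Let $N\ge2$.
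\begin{enumerate}
\item[(a)] If the costs are strictly increasing, every pairwise representation with $D$ direct terms has at least $N^2/(N+2D)-1$ auxiliary variables. For $D=0$ this is $N-1$.
\item[(b)] For arbitrary costs there is a representation without direct terms that has $N-1$ auxiliary variables. It can be written as a submodular energy in $(x,\overline x,z)$ with at most $3N-3$ pairwise terms.
\end{enumerate}
\end{theorem}

The lower bounds are proved in this section and the upper bounds in Section~\ref{constr}.

\subsection{Lower Bound for Sparse Representations}

We start with Theorem~\ref{sparse}(a), whose proof shows the obstruction in its simplest form. By Tur\'an's theorem, the graph of direct terms has an independent set $I$ with $|I|\ge N^2/(N+2D)$. Set all other voxels to free space. What remains is a ray potential on $I$ with strictly increasing costs, represented by
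\begin{equation}
g(x,z)=(1,z)^{\top}Wx+g_0(z),
\end{equation}
where $W$ has $m+1$ rows and $|I|$ columns.

Suppose that $|I|>m+1$. Take $d\ne0$ with $Wd=0$, with the sign chosen so that its first nonzero entry $d_k$ is positive. Put $v_j=0$ if $d_j>0$ and $v_j=1$ otherwise. Then $k$ is the first occupied voxel of $v$. Let $z$ be optimal for $v$, and let $v^j$ be $v$ with voxel $j$ flipped. For $d_j\ne0$ this flip changes $v_j$ by the sign of $d_j$, so
\begin{equation}
0=(1,z)^{\top}Wd=\sum_j|d_j|\,\big(g(v^j,z)-g(v,z)\big)\ge\sum_j|d_j|\,\big(\psi(v^j)-\psi(v)\big).
\end{equation}
Flips behind $k$ do not affect $\psi$, and the flip at $k$ increases it. The last sum is thus positive, a contradiction. Hence $m\ge|I|-1$.\qed

\subsection{Lower Bound for Arbitrary Representations}

With dense direct terms, the effects of single flips no longer cancel. We replace them by moves that flip many voxels at once. The moves are found while the whole ray is hidden behind an occupied voxel $x_0$, where the potential is constant. They are then carried over to a configuration in which one of the flipped voxels is visible. We prove the following statement, where $X_k=\{x:K(x)=k\}$.

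\begin{proposition}\label{core}
Let $n\ge1$, let $g$ be a quadratic polynomial in $x_0,\dots,x_{2n}$ and $m$ binary auxiliary variables, and let $F(x)=\min_zg(x,z)$. Assume that
\begin{enumerate}
\item[(i)] $F$ is constant on $X_0$;
\item[(ii)] for each odd $k<2n$, $F$ is constant on one of the sets $X_k$, $X_{k+1}$, and exceeds this constant at every point of the other.
\end{enumerate}
Then $n<804h$, where $h=9(m+1)\log(2n+2)$.
\end{proposition}

This implies the lower bound in Theorem~\ref{main}. Set every voxel whose index is not a change to free space. The remaining $s$ voxels form a ray in which any two consecutive costs differ. The bound is trivial for $s\le2$. Otherwise put $n=\lfloor(s-1)/2\rfloor$, and fix the last voxel arbitrarily if $s$ is even. Conditions (i) and (ii) hold and $2n+2\le s+1$, so
\begin{equation}
s\le2n+2<1610h\le14490\,(m+1)\log(s+1).
\end{equation}

To prove the proposition, suppose that $n\ge804h$. Put $\nu=2n$ and $V=\{1,\dots,\nu\}$, and note that $m\le\nu$. Write $x=(x_0,u)$ with $u\in\{0,1\}^V$, and
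\begin{equation}\label{form}
g(x_0,u,z)=\tfrac12u^{\top}Qu+b^{\top}u+(x_0,z)^{\top}Wu+g_0(x_0,z),
\end{equation}
where $Q$ is symmetric with zero diagonal and $W$ has $m+1$ rows. We reach a contradiction in four steps:
\begin{enumerate}
\item Selection of a large set of hidden configurations with a stable optimal $z$,
\item Reduction of the direct terms to few linear conditions,
\item Construction of moves that balance all linear conditions,
\item Transfer of these moves to a visible configuration.
\end{enumerate}

\paragraph{Step 1: A stable set of hidden configurations.}
The \emph{scale} of a number $a\ge0$ is $\lfloor\log a\rfloor$, with scale $-\infty$ for $a=0$. Numbers $a,a'$ of equal scale satisfy $a\le2a'$. We need a crude form of Goemans' lemma~\cite{Rad98}, and include the proof.

\begin{lemma}\label{scales}
The non-negative values of an affine function on $\{0,1\}^\nu$ have at most $(\nu+2)^3$ scales.
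\end{lemma}

\begin{proof}
Put $R=(\nu+2)!$. Let $\lambda_0$ be the largest positive value, and let $\lambda_{i+1}$ be the largest positive value below $\lambda_i/R$, as long as these exist. Suppose that $\lambda_0,\dots,\lambda_{\nu+1}$ all exist, and are attained at $u^0,\dots,u^{\nu+1}$. The vectors $(1,u^i)\in\{0,1\}^{\nu+1}$ are linearly dependent. By Cramer's rule they satisfy a nontrivial relation with integer coefficients $|\gamma_i|\le(\nu+1)!$, and then $\sum_i\gamma_i\lambda_i=0$. If $\gamma_i$ is the first nonzero coefficient, its term has absolute value at least $\lambda_i$. The later terms total at most $(\nu+1)(\nu+1)!\,\lambda_i/R<\lambda_i$, which is impossible.

The positive values therefore lie in at most $\nu+1$ intervals $[\lambda_i/R,\lambda_i]$. Each contains at most $\log R+2\le(\nu+2)^2$ scales, and zero adds one more.
\end{proof}

\begin{lemma}\label{stable}
There are $z^*\in\{0,1\}^m$ and $C\subseteq\{0,1\}^V$ with $|C|\ge2^{\nu-h}$ that have the following property. If $u,u',u''\in C$ and $v=u+u'-u''$ lies in $\{0,1\}^V$, then $z^*$ minimizes $g(0,v,\cdot)$.
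\end{lemma}

\begin{proof}
Some $z^*$ minimizes $g(0,u,\cdot)$ for all $u$ in a set $C_0$ of size at least $2^{\nu-m}$. Within this proof we complement auxiliary variables so that $z^*=0$. Then
\begin{equation}
g(0,u,z)-g(0,u,0)=\sigma_z(w(u)),\qquad \sigma_z(w)=\eta(z)+z^{\top}w,
\end{equation}
for a linear map $w(\cdot)$ into $\mathbb R^m$ and a function $\eta$ with $\eta(0)=0$. The assignment $0$ is optimal exactly when $w(u)$ lies in the polyhedron
\[
P=\{w\in\mathbb R^m:\sigma_z(w)\ge0\text{ for all }z\in\{0,1\}^m\}.
\]
For $w\in P$ let $Z(w)=\{z:\sigma_z(w)=0\}$. These sets are the cells containing $0$ in the regular subdivision of the $m$-cube with heights $\eta$. For each such cell $Z$, fix a point $w_Z\in P$ with $Z(w_Z)=Z$.

\emph{Decomposition.} We claim that every $w\in P$ can be written as
\begin{equation}\label{dec}
w=\sum_{i=1}^kt_i\,w_{Z_i}+y,\qquad t_i\ge0,\quad\sum_it_i=1,\quad y\in\mathbb R^m_{\ge0},
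\end{equation}
where $Z(w)=Z_1\subsetneq\dots\subsetneq Z_k$ is a chain of cells and $z^{\top}y=0$ for all $z\in Z_k$. We use downward induction on the size of $Z=Z(w)$. If $w-w_Z\ge0$, take $k=1$ and $y=w-w_Z$. Otherwise some coordinate of $w+\tau(w-w_Z)$ tends to $-\infty$ as $\tau\to\infty$. This violates the constraint of a unit vector $z$, so the half-line has a last point $w'$ in $P$. The constraints in $Z$ are tight along the whole line, and a further one is tight at $w'$. Hence $Z(w')\supsetneq Z$. Since $w$ is a convex combination of $w_Z$ and $w'$, the claim for $w'$ gives the claim for $w$. A proper inclusion of cells raises the dimension, so $k\le m+1$.

\emph{The coefficients are affine.} From (\ref{dec}) we get
\begin{equation}\label{slack}
\sigma_z(w)=\sum_{i=1}^kt_i\,\sigma_z(w_{Z_i})+z^{\top}y .
\end{equation}
For each $i<k$ fix some $z\in Z_{i+1}\setminus Z_i$. For this $z$ the right side involves only $t_1,\dots,t_i$, and the coefficient of $t_i$ is positive. These equations form a triangular system for $t_1,\dots,t_{k-1}$, and (\ref{dec}) then determines $t_k$ and $y$. Thus, once the chain is fixed, the at most $2m+1$ numbers $t_i,y_j$ are given by fixed affine functions of $w$.

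\emph{There are few chains.} A regular subdivision can be refined to a triangulation without new vertices, by a small generic perturbation of the heights~\cite{DRS10}. Fix such a triangulation. Its $m$-simplices have integer vertices and hence volume at least $1/m!$, so there are at most $m!$ of them. It restricts to a triangulation of every cell. Given a chain, we can therefore choose successively simplices $\Delta_1\subsetneq\dots\subsetneq\Delta_k\subseteq\Delta$ of the triangulation, where $\Delta_i$ is full-dimensional in the convex hull of $Z_i$ and $\Delta$ is an $m$-simplex. These determine the chain, because $Z_i$ is the only cell whose convex hull has the barycenter of $\Delta_i$ in its relative interior. They are specified by $\Delta$ and, for each of its $m+1$ vertices, by the first $\Delta_i$ containing it, if any. So there are at most $m!\,(m+2)^{m+1}$ chains.

\emph{Choice of $C$.} Classify each $u\in C_0$ by the chain in a decomposition of $w(u)$ and by the scales of all the numbers $t_i,y_j$. Let $C$ be a largest class. By Lemma~\ref{scales} and $m\le\nu$,
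\begin{equation}
\frac{2^\nu}{|C|}\le2^m\,m!\,(m+2)^{m+1}(\nu+2)^{3(2m+1)}\le(\nu+2)^{9m+4}\le2^h .
\end{equation}
By (\ref{slack}), each $\sigma_z$ is on $C$ a fixed non-negative combination of the $t_i$ and $y_j$. For $u,u',u''\in C$, both $\sigma_z(w(u))$ and $\sigma_z(w(u'))$ are therefore at least $\frac12\sigma_z(w(u''))$. It follows that
\[
\sigma_z(w(v))=\sigma_z(w(u))+\sigma_z(w(u'))-\sigma_z(w(u''))\ge0
\]
for every $z$, which means that $w(v)\in P$.
\end{proof}

Fix $z^*$ and $C$ from now on, and let $F_0$ be the value of $F$ on $X_0$. Lemma~\ref{stable} and condition (i) give
\begin{equation}\label{flat}
g(0,v,z^*)=F_0\qquad\text{for all }v\in(C+C-C)\cap\{0,1\}^V .
\end{equation}
In particular, this holds for all $v\in C$.

\paragraph{Step 2: The direct terms.}
Equation (\ref{flat}) forces $Q$ to have low rank away from its diagonal. We use this in the following form.

\begin{lemma}\label{rank}
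There is a set $E\subseteq V$ with $|E|\le4h$ such that, if $d\in\mathbb R^V$ and both $d$ and $Qd$ vanish on $E$, then $\supp(Qd)\subseteq\supp d$.
\end{lemma}

\begin{proof}
Choose disjoint sets $I,J\subseteq V$ of the largest common size $\rho\ge0$ for which the submatrix $Q_{IJ}$ is nonsingular. Put $E=I\cup J$.

We first show that $\rho\le2h$. Fixing the coordinates outside $E$ suitably leaves a subset $G\subseteq\{0,1\}^I\times\{0,1\}^J$ of $C$ with $|G|\ge2^{2\rho-h}$. For $(p_0,q_0)\in G$ let $A=\{p:(p,q_0)\in G\}$ and $B=\{q:(p_0,q)\in G\}$. If $(p_0,q_0)$ is uniform in $G$, the mean of $1/|A|$ is at most $2^\rho/|G|\le2^{h-\rho}$. By Jensen's inequality the mean of $\log|A|$ is at least $\rho-h$, and the same holds for $B$. Fix a point with $\log|A|+\log|B|\ge2\rho-2h$.

For $p\in A$ and $q\in B$ we have $(p,q)=(p,q_0)+(p_0,q)-(p_0,q_0)$. By (\ref{flat}), $g(0,\cdot,z^*)$ has the same value at these four points, and so
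\begin{equation}
(p-p_0)^{\top}Q_{IJ}\,(q-q_0)=0 .
\end{equation}
Since $Q_{IJ}$ is nonsingular, the affine dimensions of $A$ and $B$ add up to at most $\rho$. An affine space of dimension $k$ contains at most $2^k$ binary points. Hence $2\rho-2h\le\rho$, and $|E|=2\rho\le4h$.

For distinct $i,j\notin E$, the submatrix with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is singular by maximality. Thus $Q_{ij}=Q_{iJ}Q_{IJ}^{-1}Q_{Ij}$, where the right side is read as $0$ if $\rho=0$. Let $d$ be as in the statement, and let $i\notin E$ have $d_i=0$. Then $(Qd)_i=Q_{iJ}Q_{IJ}^{-1}(Qd)_I=0$. For $i\in E$ we have $(Qd)_i=0$ by assumption.
\end{proof}

\paragraph{Step 3: Balanced moves.}
A \emph{move} is a nonzero vector $c\in C-C$. Its entries lie in $\{0,\pm1\}$, and $-c$ is also a move. A move \emph{agrees} with a real vector $\xi$ if $c_j\xi_j>0$ for all $j\in\supp c$. A family of moves is \emph{compatible} if no two of them have opposite signs in any coordinate.

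\begin{lemma}\label{moves}
Let $M:\mathbb R^V\to\mathbb R^r$ be linear, with $r\ge1$, and let $T\subseteq V$ have size $t\ge40\max(r,h)$. Then there is a nonempty compatible family of moves $c^1,\dots,c^\ell$ supported in $T$, with weights $\alpha_i>0$, such that $M\sum_i\alpha_ic^i=0$.
\end{lemma}

\begin{proof}
\emph{Most sign vectors admit a move.} Fix $S\subseteq T$. Call $a\in\{0,1\}^S$ bad if no move agrees with the vector that equals $2a-1$ on $S$ and $0$ elsewhere. Fixing the coordinates outside $S$ suitably leaves a subset $B\subseteq\{0,1\}^S$ of $C$ with $|B|\ge2^{|S|-h}$. The sums $a+q$, with $a$ bad and $q\in B$, are all distinct. Indeed, if $a+q=a'+q'$ and $a\ne a'$, then $a-a'=q'-q$ is a move that agrees with $2a-1$. The sums lie in $\{0,1,2\}^S$, so the fraction of bad vectors is at most
\begin{equation}\label{bad}
2^h(3/4)^{|S|}.
\end{equation}

\emph{A subspace in which every nonzero vector admits a move.} Choose independent uniform signs $\varepsilon_j$, $j\in T$. For a real univariate polynomial $f$ of degree at most $r$, let $\xi(f)_j=\varepsilon_jf(j)$ for $j\in T$, and $\xi(f)_j=0$ elsewhere. A nonzero $f$ vanishes at no more than $r$ points of $T$. Its sign pattern on $T$ is determined by the sign of its leading coefficient and by the number of its roots, with multiplicity, at each of the $t$ points and in each of the $t+1$ open intervals that they cut out. So there are at most $2\binom{2t+1+r}{r}$ patterns.

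Multiplying a fixed pattern by $\varepsilon$ gives uniform signs on its support. By (\ref{bad}), the probability that no move agrees with $\xi(f)$ for some $f\ne0$ is at most
\begin{equation}\label{union}
2\binom{2t+1+r}{r}2^h(3/4)^{t-r}.
\end{equation}
Put $\theta=t/40$, so that $1,r,h\le\theta$. The binomial coefficient is at most $(3et/r)^r\le(120e)^\theta\le2^{9\theta}$, and $(3/4)^{t-r}\le(3/4)^{39\theta}\le2^{-16\theta}$. Hence (\ref{union}) is at most $2^{(1+9+1-16)\theta}<1$. Fix signs for which some move agrees with $\xi(f)$ for every $f\ne0$.

\emph{Balancing.} Define
\begin{equation}
\omega_c(f)=\max\Big(0,\min_{j\in\supp c}c_j\,\xi(f)_j\Big),\qquad
\Psi(f)=\sum_{\text{moves }c}\omega_c(f)\,Mc .
\end{equation}
The map $\Psi$ is continuous. It is odd, because $\omega_c(-f)=\omega_{-c}(f)$. The Borsuk--Ulam theorem states that an odd continuous map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ has a zero~\cite{Mat03}. So $\Psi(f)=0$ for some $f\ne0$. The moves with $\omega_c(f)>0$ are exactly those that agree with $\xi(f)$. There is at least one, and they are compatible and supported in $T$. Take these moves, with the weights $\omega_c(f)$.
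\end{proof}

\paragraph{Step 4: Transfer to a visible configuration.}
Let $O$ be the set of odd indices in $V\setminus E$. Its size $n'$ is at least $n-4h\ge800h$. The number of restrictions of points of $C$ to $O$ is at least
\[
2^{n'-h}>2^{0.82n'}\ge\sum_{i\le n'/4}\binom{n'}{i}.
\]
The Sauer--Shelah lemma~\cite{Sau72,She72} states that a set of more than $\sum_{i\le k}\binom{n'}{i}$ binary vectors of length $n'$ realizes all patterns on some $k+1$ coordinates. Hence there is $T\subseteq O$ with $|T|>n'/4\ge200h$ such that every pattern in $\{0,1\}^T$ extends to a point of $C$.

Apply Lemma~\ref{moves} to $T$ and the map $Md=(Wd,(Qd)_E)$, for which $r=m+1+|E|\le5h$. We obtain compatible moves $c^i$ and weights $\alpha_i>0$. Put $d=\sum_i\alpha_ic^i$ and $S=\supp d$. By compatibility, $S$ is the union of the supports of the moves. Since $S$ avoids $E$, Lemma~\ref{rank} applies, and
\begin{equation}\label{kernel}
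Wd=0,\qquad\supp(Qd)\subseteq S .
\end{equation}

Define $a\in\{0,1\}^S$ by $a_j=0$ if $d_j>0$ and $a_j=1$ if $d_j<0$. Adding any $c^i$ to a binary vector that equals $a$ on $S$ gives a binary vector. Let $k=\min S$. All elements of $S$ are odd, so $k+1\in V\setminus S$. Define $v\in\{0,1\}^V$ by
\[
v_S=a,\qquad v_{k+1}=0,\qquad v_j=1\text{ for all other }j .
\]
Then $(1,v)$ lies in $X_k$ if $a_k=0$, and in $X_{k+1}$ if $a_k=1$. Negating all moves preserves (\ref{kernel}) and complements $a$. We may therefore assume that $(1,v)$ lies in the set on which $F$ takes the smaller, constant value in condition (ii). Finally, choose $u\in C$ with $u_S=a$, which is possible because $S\subseteq T$.

In the hidden configuration $(0,u)$ the moves cost nothing. Each $u+c^i$ is a binary vector in $C+C-C$, so (\ref{flat}) and (\ref{form}) give
\begin{align}
0&=\sum_i\alpha_i\big(g(0,u+c^i,z^*)-g(0,u,z^*)\big)\nonumber\\
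&=u^{\top}Qd+(0,z^*)^{\top}Wd+b^{\top}d+\tfrac12\sum_i\alpha_i(c^i)^{\top}Qc^i .\label{hidden}
\end{align}
Now let $z$ be optimal for $(1,v)$. A move with $c^i_k=0$ keeps the first occupied voxel in place, and so leaves $F$ unchanged. A move with $c^i_k\ne0$ leads to the other one of $X_k$, $X_{k+1}$, and so increases $F$. At least one move is of the second kind. Since $g(1,v+c^i,z)\ge F(1,v+c^i)$ and $g(1,v,z)=F(1,v)$,
\begin{align}
0&<\sum_i\alpha_i\big(g(1,v+c^i,z)-g(1,v,z)\big)\nonumber\\
&=v^{\top}Qd+(1,z)^{\top}Wd+b^{\top}d+\tfrac12\sum_i\alpha_i(c^i)^{\top}Qc^i .\label{visible}
\end{align}
However, $u$ and $v$ coincide on $S$. By (\ref{kernel}), the right sides of (\ref{hidden}) and (\ref{visible}) are equal. This contradiction proves Proposition~\ref{core}.\qed

\subsection{Lower Bounds for Multi-label Potentials and Penalties}

A semantic ray potential has a cost $\phi(i,l)$ for each position $i$ and label $l$ of the first occupied voxel. Restricting all voxels to free space and one label $l$ gives a 2-label ray potential, say with $s_l$ changes.

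\begin{corollary}
Suppose that a semantic ray potential is the minimum of a pairwise energy over auxiliary variables with $L_1,\dots,L_q$ labels. Then $\sum_iL_i=\Omega(s_l/\log s_l)$ for every label $l$ with $s_l\ge2$.
\end{corollary}

\begin{proof}
Restrict the voxels as above, and replace the $i$-th auxiliary variable by $L_i$ binary indicators $z_{ij}$. Adding a large multiple of $\sum_i(\sum_jz_{ij}-1)^2$ gives a pairwise representation, to which Theorem~\ref{main} applies.
\end{proof}

Proposition~\ref{core} does not require the larger values of $F$ to be prescribed. It therefore also covers hard constraints on the first occupied voxel, of which a constant upper bound on a binary integer is an example.

\begin{corollary}
Let $Y$ be an integer given by $2n+1$ binary digits, $n\ge2$, and let $U$ have the $2n+1$ digits $1010\dots101$. Let $g$ be a quadratic polynomial in the digits of $Y$ and $m$ binary auxiliary variables. If $\min_zg$ is zero for $Y\le U$ and positive for $Y>U$, then $m=\Omega(n/\log n)$.
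\end{corollary}

\begin{proof}
Number the digits from $0$, starting with the most significant. Let $x_i=1$ when the $i$-th digits of $Y$ and $U$ coincide. This only complements some variables. On $X_k$ we have $Y<U$ for even $k\le2n$ and $Y>U$ for odd $k<2n$, so conditions (i) and (ii) hold.
\end{proof}

\section{Construction Details}\label{constr}

We first prove Theorem~\ref{sparse}(b). We keep the chain of visibility variables of~\cite{SLHP15} and, as in~\cite{SHLP16}, make all costs non-positive. The second family of auxiliary variables in~\cite{SLHP15} is then unnecessary. Let $\mu=\max_i\phi(i)$, $w_i=\mu-\phi(i)\ge0$ and $\Lambda>\sum_iw_i$. With auxiliary variables $z_0,\dots,z_{N-2}$, put
\begin{align}
g={}&\mu-w_0\overline x_0-\sum_{i=1}^{N-1}w_i\,z_{i-1}\overline x_i-w_N\,z_{N-2}x_{N-1}\nonumber\\
&+\Lambda\sum_{i=0}^{N-2}z_i(1-x_i)+\Lambda\sum_{i=1}^{N-2}z_i(1-z_{i-1}).\label{graph}
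\end{align}
There are at most $3N-3$ pairwise terms, and each involves an auxiliary variable. Their coefficients are non-positive, so $g$ is submodular in $(x,\overline x,z)$.

Let $\overline x=1-x$. If the second line of (\ref{graph}) is nonzero then $g>\mu$, whereas $z=0$ gives $g\le\mu$. So the second line vanishes at every minimizer, which implies $z_i\le\prod_{j\le i}x_j$. The first line is non-increasing in $z$, and the assignment $z_i=\prod_{j\le i}x_j$ makes the second line vanish. This assignment is therefore optimal. Its value is $\mu-w_{K(x)}=\psi(x)$.\qed

\medskip
For the upper bound in Theorem~\ref{main}, we compress runs of equal costs with binary counters, following the idea of~\cite{BCR20}. Let $i_1<\dots<i_s$ be the changes, put $i_0=-1$, and let $B_k=\{i_{k-1}+1,\dots,i_k\}$. The cost is constant on each $B_k$ and equals $\phi(N)$ after $i_s$. Hence $\psi$ is a ray potential of length $s$ in the products $\prod_{j\in B_k}x_j$.

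For each block introduce a binary variable $y_k$ and a non-negative integer $a_k$ given by $\lceil\log|B_k|\rceil$ bits. Writing $n_k=\sum_{j\in B_k}(1-x_j)$, the quadratic expression
\begin{equation}\label{block}
y_kn_k+(n_k+y_k-1-a_k)^2
\end{equation}
is a non-negative integer. It vanishes for some $a_k$ exactly when $y_k=\prod_{j\in B_k}x_j$. Represent the ray potential in $y$ by (\ref{graph}), or by an affine function if $s=1$, and add a large multiple of (\ref{block}) for every block. By concavity of the logarithm, the number of auxiliary variables is
\[
s+(s-1)+\sum_{k=1}^s\lceil\log|B_k|\rceil\le3s+s\log\frac Ns .
\]
Unlike (\ref{graph}), this representation need not be submodular.\qed

\section{Conclusion}

Up to logarithmic factors, the number of binary auxiliary variables that an exact pairwise representation of a ray potential requires is the number of changes in its cost. In the worst case, arbitrary weights, dense graphs and non-submodular terms together can improve on the construction of Savinov et al.\ by a factor of at most $O(\log N)$. With linearly many direct terms they gain at most a constant factor, and without direct terms the optimum is $N-1$.

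We have not determined whether the logarithm in the unrestricted lower bound is necessary. It enters only through the size of $C$ in Lemma~\ref{stable}, and a set of size $2^{\nu-O(m)}$ with the same property would give a linear bound. Our results concern the exact representation of a single ray. They do not exclude savings from approximating the costs or from sharing auxiliary variables between rays.

\end{document}
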